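# Replacing Kernel Machines with an Optimal Number of Linear Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-prototype classifier attaches several linear functions to each class and returns the class of the largest one. On standard benchmarks, a few such prototypes are almost as accurate as a kernel machine. This paper determines how many are needed in general.

Consider a kernel machine with margin $1/B$, and allow an additional error $\varepsilon$. For two classes and the Gaussian or any nonlinear polynomial kernel, the worst-case number of prototypes is
$$\exp\Big(\Theta\big(\min\{(B\ln(1/\varepsilon))^{2/3},\,B^2\}\big)\Big),$$
with no restriction on the dimension or on the distribution of the bounded inputs.

The exponent $2/3$ is universal. At any fixed small error, $\exp(O(B^{2/3}))$ prototypes suffice for every normalized dot-product kernel, however irregular, with a constant that does not depend on the kernel. For every nonlinear kernel of this kind, $\exp(\Omega(B^{2/3}))$ prototypes are necessary. The lower bound applies to all classifiers with convex cells.

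**Keywords:** multiclass classification, multi-prototype support vector machines, kernel machines, model compression, large margin classifiers

## 1. Introduction

A multiclass classifier maps instances $x\in\mathbb R^d$ to one of $m$ labels. A *prototype machine* does so by the winner-take-all (WTA) rule
$$H(x)=\mathcal C\Big(\arg\max_{1\le r\le K}\ \langle M_r,x\rangle+M_r^0\Big),\tag{1}$$
where the $K$ affine functions are the *prototypes* and $\mathcal C(r)$ is the class of the $r$-th one.

Adding prototypes is one way to obtain a nonlinear decision function, and using a kernel is another. We ask how large $K$ must be for the first to do as well as the second. For two classes, margin $1/B$ and a fixed small loss of accuracy, we prove that the answer is
$$\ln K=\Theta(B^{2/3})$$
for every nonlinear dot-product kernel. We also determine the dependence on the loss of accuracy, and our upper bounds cover any number of classes.

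### 1.1 Motivations and Related Work

Aiolli and Sperduti (2005) introduced the multi-prototype SVM, which trains Eq. (1) with a large margin objective. Their main empirical finding was that a few linear prototypes approach the accuracy of kernel machines at a much lower response time. Similar aims motivate the adaptive multi-hyperplane machine (Wang et al., 2011), the convex polytope machine (Kantchelian et al., 2014), and the conversion of trained kernel classifiers into piecewise linear ones (Mills, 2017). These works do not determine how many linear pieces guarantee the accuracy of the kernel machine.

Existing tools give a much larger estimate than ours. Nearest neighbor condensing has guarantees exponential in the doubling dimension of the data (Gottlieb et al., 2014). To remove the dimension, one can use the fact that $O(B^2)$ support vectors suffice on separable data (Cotter et al., 2013) and place a net in their span. For smooth kernels this gives $\exp(O(B^2\ln B))$ prototypes. The same dimension $B^2$ appears in random projection methods (Arriaga and Vempala, 2006).

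The closest theoretical work we know is by De et al. (2024a). They show that, under the Gaussian distribution, approximating the ball of radius $\sqrt d$ by a polytope takes $2^{\Theta(\sqrt d)}$ facets. De et al. (2024b) sparsify maxima of linear functions, again under Gaussian inputs. In our problem the distribution is arbitrary, the decision regions need not be convex, and the degree of the scores is unbounded.

Our starting point is the Poisson functional representation of Li and El Gamal (2018), a continuous form of the Gumbel-max construction (Maddison et al., 2014). For Gaussian distributions this representation is a WTA rule, and we use it twice. First, the *identity* of the winner provides a noisy copy of the instance, from which we select a quadratic substitute for the kernel machine. Second, the *score* of the winner evaluates that quadratic. Both uses cost $\exp(O(B^{2/3}))$ prototypes.

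Section 2 fixes the notation. Section 3 treats the easier case of quadratic scores, and Section 4 reduces scores with controlled derivatives to that case. In Section 5 we remove all assumptions on the derivatives and obtain the upper bound, Theorem 9. Section 6 proves the matching lower bound, Theorem 11.

## 2. Preliminaries

Instances lie in the unit ball $\mathbb B$ of $\mathbb R^d$, and $m\ge2$. The letter $C$ denotes absolute constants whose value may change. Ties in a WTA rule go to the smallest index, so each prototype wins on a convex set.

**Tensors.** The symbol $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor. Let $T$ be a symmetric tensor of order $n$, possibly vector valued. We write $T[x^i]$ for its contraction with $x$ in $i$ slots. For a matrix $E$, the tensor $T\circ E$ is defined by $(T\circ E)[x^n]=T[(Ex)^n]$. We have $\|T[x]\|\le\|T\|\|x\|$, and $\|T\circ E\|\le\|T\|$ when $E$ is a contraction. The *Taylor tensors* of a polynomial $g$ at $z$ are the symmetric tensors $G_i$ with $g(z+w)=\sum_iG_i[w^i]$.

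**Kernel machines.** A *normalized dot-product kernel* is a function $\kappa(\langle x,x'\rangle)$ with
$$\kappa(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\qquad\sum_ja_j\le1.$$
It is *nonlinear* if $a_j>0$ for some $j\ge2$. On unit vectors, every continuous rotation invariant kernel that is positive definite in all dimensions has this form up to scaling (Schoenberg, 1942). This includes Gaussian, Laplace and Matérn kernels of every width.

We say that $\kappa$ has *type* $\rho\ge1$ if $a_j\le\rho^{2j}/j!$ for all $j$. Polynomial kernels have finite type. So does $\kappa(t)=e^{2\gamma(t-1)}$, which is the Gaussian kernel $e^{-\gamma\|x-x'\|^2}$ on unit vectors. Inside the ball, the scores of these last two kernels differ by the factor $e^{\gamma(1-\|x\|^2)}\in[1,e^\gamma]$. Our upper bounds therefore cover the Gaussian kernel there too, with $e^\gamma B$ in place of $B$.

A *kernel machine of norm at most $B$* is a vector of scores $f=(f_1,\dots,f_m)$ whose squared norms in feature space sum to at most $B^2$. Equivalently,
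$$f(x)=\sum_{j\ge0}T_j[x^j],\qquad T_j=\sqrt{a_j}\,U_j,\qquad\sum_j\|U_j\|^2\le B^2,\tag{2}$$
where $U_j$ is symmetric of order $j$ with values in $\mathbb R^m$. By the Cauchy–Schwarz inequality, $\sum_j\|T_j\|\le B$.

The *margin* of $f$ on $(x,y)$ is $f_y(x)-\max_{y'\ne y}f_{y'}(x)$. For a distribution $\mathcal D$ of labelled examples, $\mathrm{err}^1_{\mathcal D}(f)$ is the probability of a margin smaller than 1, and $\mathrm{err}_{\mathcal D}(H)$ is the probability that $H(x)\ne y$.

**Trees.** A *WTA tree* is a finite rooted tree with an affine function on each edge and a class on each leaf. An instance descends by applying the WTA rule to the edges leaving its current node. A standard lexicographic argument turns such a tree into a prototype machine.

**Lemma 1** *Given a WTA tree with $K$ leaves and a distribution of instances, there are machines with $K$ prototypes that agree with the tree with probability arbitrarily close to 1.*

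**Proof.** For a leaf, let $\varphi_t$ be the function on the $t$-th edge of its path, and let $n_t$ be the index of that edge among its siblings. Give the leaf the prototype $\sum_t\eta^{2t}(\varphi_t(x)-\eta n_t)$.

Fix $x$, and compare the leaf it reaches with a leaf whose path departs at step $t$. The difference of their scores is $\eta^{2t}(\Delta+\eta\Delta')+O(\eta^{2t+2})$, where either $\Delta>0$, or $\Delta=0$ and $\Delta'\ge1$. Hence the leaf reached by $x$ wins for all small $\eta>0$. Dominated convergence concludes the proof. □

## 3. Prototypes for Quadratic Scores

### 3.1 The Basic Step

We first specialize the construction of Li and El Gamal (2018) to Gaussian distributions and bound the number of prototypes it needs. Write $\ln_+t=\max\{0,\ln t\}$.

**Lemma 2** *Let $k\ge1$, and let $A$ be positive definite with eigenvalues satisfying $\sum_i\ln_+(\lambda_i/k)\le k$. There is a random family of at most $e^{8k}$ affine functions $\varphi_r$, with marks $Y_r\in\mathbb R^d$, having the following property. For each $z$ with $\|z\|\le2$, there are random variables $Y\sim N(z,A^{-1})$ and $E\sim\mathrm{Exp}(1)$ on the same probability space such that, with probability at least $1-3e^{-k}$, the winner at $z$ has mark $Y$ and*
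$$\max_r\varphi_r(z)=\tfrac12z^\top Az-\ln E.$$

**Proof.** Obtain $A_0$ from $A$ by replacing each $\lambda_i$ with $\min\{\lambda_i,k\}$. Let $q$ and $q_z$ be the densities of $N(0,A_0^{-1})$ and $N(z,A^{-1})$. Draw independent marks $Y_1,Y_2,\dots$ from $q$, and independently draw the arrival times $\tau_1<\tau_2<\cdots$ of a unit rate Poisson process. Set
$$\varphi_r(z)=\tfrac12z^\top Az+\ln\frac{q_z(Y_r)}{\tau_r\,q(Y_r)}.$$
The quadratic terms cancel, so $\varphi_r$ is affine.

Fix $z$. By the mapping theorem, the points $(Y_r,\ \tau_rq(Y_r)/q_z(Y_r))$ form a Poisson process with intensity $q_z(y)\,dy\,dt$. Let $(Y,E)$ be the point with the smallest second coordinate, and let $r^*$ be its index. Then $Y$ and $E$ have the stated laws, and $r^*$ wins in the infinite family with the stated score.

It remains to bound $r^*$. With $\xi=Y-z$,
$$\ln\frac{q_z(Y)}{q(Y)}=\tfrac12\sum_i\ln_+\frac{\lambda_i}k-\tfrac12\xi^\top(A-A_0)\xi+\tfrac12z^\top A_0z+z^\top A_0\xi\le\tfrac52k+z^\top A_0\xi.$$
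The last term is a centered Gaussian of variance at most $4k$, so it exceeds $3k$ with probability at most $e^{-k}$. Also, $\Pr(E>k)=e^{-k}$. Outside these two events, $\tau_{r^*}\le ke^{11k/2}\le e^{6k}$. By Markov's inequality, the probability of more than $e^{7k}$ arrivals by time $e^{6k}$ is at most $e^{-k}$. We keep the first $\lceil e^{7k}\rceil$ functions. □

### 3.2 Comparing Quadratic Scores

The basic step evaluates a convex quadratic. Several indefinite quadratics can be compared by adding the same convex term to all of them.

**Lemma 3** *Let $Q_1,\dots,Q_m$ be polynomials of degree at most two whose Hessians satisfy $\sum_y\|H_y\|^2\le B^2$. Let $p\ge1$ and $k\ge\max\{2,p,7(Bp)^{2/3}\}$. There is a random machine with at most $e^{8k}$ prototypes per class that has the following property. If $\|z\|\le2$ and $Q$ has margin at least $1/2$ on $(z,y)$, the machine returns $y$ with probability at least $1-5me^{-p}$.*

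**Proof.** Let $S=(\sum_yH_y^2)^{1/2}$. Then $\|S\|\le B$. Operator monotonicity of the square root gives $S\succeq(H_y^2)^{1/2}\succeq-H_y$.

Put $\beta=8p$ and $A_y=I+\beta(H_y+S)$. The eigenvalues of $A_y$ are $1+\mu_i$, with $\mu_i\ge0$ and $\sum_i\mu_i^2\le4\beta^2B^2$. If $1+\mu_i>k$, then $1+\mu_i\le2\mu_i$. Since $\ln_+t\le t^2/4$,
$$\sum_i\ln_+\frac{1+\mu_i}k\le\frac{4\beta^2B^2}{k^2}\le k.$$

Apply Lemma 2 to each $A_y$. Divide the resulting functions by $\beta$, add the affine part of $Q_y$, and use them as the prototypes of class $y$. Except with probability $3e^{-k}$, their maximum at $z$ is
$$Q_y(z)+\tfrac12z^\top(S+I/\beta)z-\frac{\ln E_y}{8p}.$$
The middle term is common to all classes. The last term exceeds $1/8$ in absolute value with probability at most $2e^{-p}$. A union bound over the classes completes the proof. □

## 4. Prototypes for Regular Scores

We now allow scores of any degree. Let $B\ge1$ and $\ell\ge2$, and let $Z$ be a convex subset of the ball of radius 2. A polynomial $g:\mathbb R^d\to\mathbb R^m$ is *$(B,\ell)$-regular on $Z$* if there is a matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le1$ such that, at every $z\in Z$, the Taylor tensors satisfy
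$$\|G_2\|\le B,\qquad\|G_3\|\le B,\tag{3}$$
$$\|G_i[v]\|\le\frac{B\ell^i}{\sqrt{i!}}\sqrt{v^\top\Gamma v}\qquad(i\ge1,\ v\in\mathbb R^d).\tag{4}$$
The matrix $\Gamma$ describes the directions to which $g$ is sensitive, and it does not depend on $z$. Summing the square of Eq. (4) over an orthonormal basis gives $\|G_i\|\le B\ell^i/\sqrt{i!}$.

When the error must be extremely small, a net is sufficient.

**Lemma 4** *If $g$ is $(B,\ell)$-regular on $Z$, there is a machine with at most $\exp(CB^2\ell^2)$ prototypes that returns $y$ whenever $z\in Z$ and $g$ has margin at least $3/4$ on $(z,y)$.*

**Proof.** Eq. (4) with $i=1$ gives $\|g(z)-g(z')\|\le B\ell\|\Gamma^{1/2}(z-z')\|$ on $Z$. Take a maximal subset of $Z$ that is $t$-separated in this seminorm, with $t=1/(8B\ell)$.

Sudakov's inequality (Ledoux and Talagrand, 1991) states that $N$ vectors $u_a$ at mutual distance at least $t$ satisfy $t\sqrt{\ln N}\le C\,\mathbb E\max_a\langle\xi,u_a\rangle$, where $\xi$ is standard Gaussian. For the images of our points under $\Gamma^{1/2}$, the expectation is at most $2\sqrt{\operatorname{tr}\Gamma}\le2$. Thus $\ln N\le CB^2\ell^2$.

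Selecting the nearest point in the seminorm is a WTA rule. Label each point by its largest score. Its scores are within $1/8$ of those of any $z\in Z$ that selects it. □

### 4.1 A Moment Inequality

To improve on the net we need moment bounds for Gaussian polynomials. Let $W=(\xi+\sqrt{-1}\,\xi')/\sqrt2$, with $\xi,\xi'$ independent standard Gaussian vectors, and write $\|X\|_{2p}=(\mathbb E\|X\|^{2p})^{1/(2p)}$.

For a fixed order, bounds like part (b) below follow from Latała (2006). We need explicit dependence on the order, so we give a direct proof. It uses an averaging argument of the kind familiar from the monogamy of entanglement.

**Lemma 5** *Let $T$ be a real symmetric tensor of order $i\ge1$ with $\|T\|\le b$, and let $p\ge1$ be an integer.*

*(a) We have $\|T[W^i]\|_{2p}\le b\sqrt{i!}\,(ep)^{i/2}$.*

*(b) If $T$ is scalar valued and $\|T[v]\|\le b\|v\|/\sqrt p$ for all $v$, then $\|T[W^i]\|_{2p}\le3b\sqrt{i!}\,(ep)^{i/2}/\sqrt p$.*

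**Proof.** Let $\mathrm{Sym}$ be the orthogonal projection onto symmetric tensors. Wick's formula for complex Gaussians gives
$$\mathbb E\|T[W^i]\|^{2p}=(ip)!\,\|\mathrm{Sym}\,T^{\otimes p}\|^2.$$
Part (a) follows from $(ip)!\le(ip)^{ip}$ and $i^i\le e^ii!$.

For (b), let $U$ be symmetric of order $n$, and put $X_0=T\otimes U$. For $1\le a\le n$, obtain $X_a$ by exchanging the first slot of $T$ with the $a$-th slot of $U$. Define symmetric matrices by $v^\top\Gamma_Tv=\|T[v]\|^2$ and $v^\top\Gamma_Uv=\|U[v]\|^2$. By the symmetry of $U$, for $a\ne a'$,
$$\langle X_a,X_{a'}\rangle=\operatorname{tr}(\Gamma_T\Gamma_U)\le\frac{b^2}p\|U\|^2.$$
All the $X_a$ have the same symmetrization. Therefore
$$\|\mathrm{Sym}(T\otimes U)\|^2\le\Big\|\frac1{n+1}\sum_{a=0}^nX_a\Big\|^2\le\Big(\frac1{n+1}+\frac1p\Big)b^2\|U\|^2.$$
Apply this to $U=\mathrm{Sym}\,T^{\otimes(s-1)}$ for $s=1,\dots,p$. The factor in parentheses is at most $2/s$, so
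$$\|\mathrm{Sym}\,T^{\otimes p}\|^2\le(2b^2)^p/p!\le(2eb^2/p)^p.$$
Since $\sqrt{2e}<3$, part (b) follows. □

### 4.2 Reduction to Quadratic Scores

The basic step supplies a noisy copy $Y$ of $z$. In high dimension $Y$ is far from $z$, so a Taylor expansion at $Y$ can have a large bias. Adding an independent imaginary noise of the same covariance cancels this bias.

**Lemma 6** *Let $g$ be $(B,\ell)$-regular on $Z$, let $p\ge1$ be an integer, and put*
$$k=C_1\big((Bp)^{2/3}+p\ell^8\big)$$
*for a sufficiently large absolute constant $C_1$. There is a random WTA tree with at most $me^{16k}$ leaves that has the following property. If $z\in Z$ and $g$ has margin at least $3/4$ on $(z,y)$, the tree returns $y$ with probability at least $1-8me^{-p}$.*

**Proof.** At the root we use Lemma 2 with $A=k(I+k\Gamma)$. This is allowed because $\ln\det(I+k\Gamma)\le k$. Independently draw $Y'\sim N(0,A^{-1})$. To the child with mark $Y_r$, associate the real part of the second order Taylor polynomial of $g$ at $Y_r+\sqrt{-1}\,Y'$.

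Fix $z\in Z$. Let $Y$ be the variable of Lemma 2, and let $Q$ be the quadratic associated with $Y$ in the same way. Its expansion point is $z+\omega$, where $\omega$ is distributed as $\sqrt{2/k}\,DW$ and $D=(I+k\Gamma)^{-1/2}$. The matrix $D$ is a contraction, and $D\Gamma D\preceq I/k$. Put $\theta=\sqrt{2ep/k}$. For $C_1\ge2e$ we have $\ell^4\theta\le1$, and hence $\ell\theta\le1/8$.

*Accuracy of $Q$.* Let $\psi(t)=g(z+t\omega)=\sum_it^iG_i[\omega^i]$. Then $Q(z)$ is the real part of $\psi(1)-\psi'(1)+\psi''(1)/2$, so
$$Q(z)-g(z)=\operatorname{Re}\sum_{i\ge3}\frac{(i-1)(i-2)}2\,G_i[\omega^i].$$
Fix a class $y'$, and let $T$ be the corresponding component of $G_i\circ D$. By Eq. (4),
$$\|T[v]\|\le B\ell^i\|v\|/\sqrt{k\,i!}.$$
For $i\ge4$, Lemma 5(b) applies with $b=B\ell^i/\sqrt{i!}$, since $k\ge p$. For $i=3$ it applies with $b=B$, by Eq. (3) and $k\ge p\ell^6$. Consequently
$$\|Q_{y'}(z)-g_{y'}(z)\|_{2p}\le\frac{3B}{\sqrt p}\Big(\sqrt6\,\theta^3+\sum_{i\ge4}i^2(\ell\theta)^i\Big)\le\frac{CB\theta^3}{\sqrt p}\le\frac{CBp}{k^{3/2}}.$$
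For large $C_1$ this is at most $1/(8e)$. By Markov's inequality, all $m$ scores are accurate to within $1/8$, except with probability $me^{-2p}$.

*Size of $Q$.* The Hessians of $Q$ form the real part of $\sum_{i\ge2}i(i-1)G_i[\omega^{i-2}]$. By Lemma 5(a), the norm $\|\cdot\|_{2p}$ of this sum is at most
$$2B+B\ell^2\sum_{i\ge3}i(\ell\theta)^{i-2}\le CB.$$
Except with probability $e^{-2p}$, the Hessians therefore have joint norm at most $C_2B$, where $C_2$ does not depend on $C_1$.

*The second level.* At every child whose Hessians have joint norm at most $C_2B$, attach the machine of Lemma 3, using fresh randomness. Its condition on $k$ holds for large $C_1$. Make every other child a leaf with an arbitrary class. When all scores are accurate to within $1/8$, the margin of $Q$ on $(z,y)$ is at least $1/2$. The total failure probability is thus at most
$$3e^{-k}+(m+1)e^{-2p}+5me^{-p}\le8me^{-p}.\qquad\square$$

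## 5. Prototypes for General Kernel Machines

A general kernel machine need not be differentiable on the sphere, and the derivatives of its truncations can be arbitrarily large. However, its terms of high degree matter only near a few directions. We will divide the ball into polynomially many cells and rescale each cell so that the scores become regular.

### 5.1 Reduction to Regular Scores

We begin with an estimate for a single homogeneous term.

**Lemma 7** *Let $T$ be symmetric of order $n$. Suppose that $\|ax+Ew\|^2\le\alpha a^2+\beta\|w\|^2$ for all $a\in\mathbb R$ and all $w$, where $\alpha\ge1$ and $\beta>0$. Then the $i$-th Taylor tensor of $w\mapsto T[(x+Ew)^n]$ at 0 has norm at most $\alpha^{n/2}(n\beta)^{i/2}\|T\|/\sqrt{i!}$.*

**Proof.** We may assume $i\le n$. The Taylor tensor is $\binom niV$, where $V=T[x^{n-i}]\circ E$. The map $(a,w)\mapsto ax/\sqrt\alpha+Ew/\sqrt\beta$ is a contraction. The composition of $T$ with this map has $\binom ni$ disjoint blocks equal to $\alpha^{-(n-i)/2}\beta^{-i/2}V$. Hence $\binom ni\|V\|^2\le\alpha^n\beta^i\|T\|^2$. Now use $\binom ni\le n^i/i!$. □

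**Lemma 8** *Let $B\ge2$ and $f(x)=\sum_jT_j[x^j]$, with $\sum_j\|T_j\|\le B$. There is a WTA tree dividing $\mathbb B$ into at most $B^C$ convex cells with the following property. For each cell there are an affine map $x\mapsto z$ and a polynomial $g$ such that $\|g(z)-f(x)\|\le1/8$ on the cell, and $g$ is $(CB,C\ln B)$-regular on the image of the cell.*

**Proof.** Put
$$b_j=\|T_j\|,\qquad t_j(x)=\|T_j[x^{\lceil j/2\rceil}]\|,\qquad\lambda=\lceil4\ln(64B)\rceil.$$
On $\mathbb B$ we have $\|T_j[x^j]\|\le t_j(x)\le b_j$.

Let $\mathcal J$ consist of 1 and of the positive integers $j$ at which $\lfloor32\sum_{i\le j}b_i\rfloor$ increases. Then $|\mathcal J|\le32B+1$. Every interval of positive integers that avoids $\mathcal J$ has total weight $\sum b_j\le1/32$.

*Step 1: choice of centers.* For $J\in\mathcal J$ and $s\in\{1,\dots,\lambda\}$, consider
$$X_{J,s}=\Big\{x\in\mathbb B:\ \sum_{j\ge J}t_j(x)>2Be^{-s/4}\Big\}.$$
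Let $x_1,\dots,x_N$ be a list of points of $X_{J,s}$, repetitions allowed, with $|\langle x_a,x_{a'}\rangle|\le e^{-s/J}$ for $a\ne a'$. For $j\ge J$, the Gram matrix of the tensors $x_a^{\otimes\lceil j/2\rceil}$ has operator norm at most $1+Ne^{-s/2}$. Thus $\sum_at_j(x_a)^2\le b_j^2(1+Ne^{-s/2})$. Averaging over $a$ with the Cauchy–Schwarz inequality and summing over $j$ gives
$$2Be^{-s/4}<B\sqrt{1/N+e^{-s/2}}.$$
It follows that $N<e^{s/2}\le CB^2$.

Take a list of maximal length for each pair $(J,s)$. The *centers* are all the resulting vectors $\pm x_a/\|x_a\|$, together with one arbitrary pair of opposite unit vectors. Define
$$\delta=\delta(x)=1-\max_c\langle c,x\rangle\in[0,1],$$
where $c$ ranges over the centers. By maximality, every $x\in X_{J,s}$ has $\delta<1-e^{-s/J}\le s/J$. Hence
$$J\in\mathcal J,\quad J\delta\ge s\quad\Longrightarrow\quad\sum_{j\ge J}t_j(x)\le2Be^{-s/4}.\tag{5}$$
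Among the indices with $j\delta\ge s$, those that precede every element of $\mathcal J$ in that range have weight at most $1/32$. Therefore
$$\sum_{j:\ j\delta\ge s}t_j(x)\le2Be^{-s/4}+\tfrac1{32}\qquad(s=0,\dots,\lambda),\tag{6}$$
the case $s=0$ being trivial.

*Step 2: the cells.* The root selects the winning center $c$, after which $\delta$ is affine in $x$. The second level locates $\delta$ among the half-open intervals cut by the numbers $s/J$, for $J\in\mathcal J$ and $1\le s\le\lambda$. This is a WTA rule: for cut points $\delta_1<\dots<\delta_n$, use the functions $\sum_{a\le h}(\delta-\delta_a)$ in the order $h=n,\dots,0$. There are at most $B^C$ cells.

Let $J$ now be the largest element of $\mathcal J$ with $J\delta<\lambda$, and let
$$r^2=\min\{1,(\lfloor J\delta\rfloor+1)/J\}.$$
Both are constant on a cell, and
$$\delta\le r^2,\qquad jr^2\le\min\{\lambda,\ j\delta+1\}\quad(j\le J).$$
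With $P=I-cc^\top$, define
$$\Lambda=r^2cc^\top+rP,\qquad z=\Lambda^{-1}(x-c),\qquad g(z)=\sum_{j\le J}T_j[(c+\Lambda z)^j].$$
Since $\|Px\|^2\le2\delta\le2r^2$, we have $\|z\|^2\le3$. Applying Eq. (5) to the next element of $\mathcal J$, if there is one, gives
$$\|g(z)-f(x)\|\le\tfrac1{32}+2Be^{-\lambda/4}\le\tfrac18.$$
Moreover, $\|\Lambda x\|^2\le3r^4$. For every $j\ge1$ this implies
$$\|ax+\Lambda w\|^2\le(1+1/j)a^2+(3jr^4+r^2)\|w\|^2.\tag{7}$$

*Step 3: the condition in Eq. (3).* Let $i\in\{2,3\}$. The term of degree $j$ contributes $\binom jiT_j[x^{j-i}]\circ\Lambda$ to $G_i$. For $j\le5$ its norm is at most $Cb_j$.

For $j\ge6$, put $h=\lfloor j/2\rfloor$ and $\widetilde T=T_j[x^{\lceil j/2\rceil}]$. The contribution equals the $i$-th Taylor tensor of $w\mapsto\widetilde T[(x+\Lambda w)^h]$, multiplied by $\binom ji/\binom hi\le C$. By Lemma 7 and Eq. (7), its norm is at most $C(1+jr^2)^3t_j(x)$. Grouping the degrees by $s=\lfloor j\delta\rfloor$ and using Eq. (6), we obtain
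$$\|G_i\|\le CB+C\sum_{s=0}^{\lambda-1}(s+3)^3\Big(2Be^{-s/4}+\tfrac1{32}\Big)\le CB.$$

*Step 4: the condition in Eq. (4).* Let $R=cc^\top+\mu P$, where $\mu^{-2}=1+1/\lambda$. For $1\le j\le J$, define a linear map by
$$A_jv=j\,T_j[\Lambda v]\circ R.$$
It depends on the cell but not on $x$. The derivative in direction $v$ of the $j$-th term of $g$, evaluated at $z+w$, is
$$(A_jv)\big[(R^{-1}x+R^{-1}\Lambda w)^{j-1}\big].\tag{8}$$

To bound $\|A_j\|$, use an orthonormal basis containing $c$. Consider the entries of $T_j$ having exactly $n$ indices different from $c$. By symmetry, a fraction $n/j$ of their squared norm comes from entries whose first index differs from $c$. Bernoulli's inequality gives $n\mu^{2(n-1)}\le\lambda$. Hence
$$\|A_j\|^2\le j^2b_j^2\max_n\Big(r^4+r^2\frac nj\mu^{2(n-1)}\Big)\le2\lambda^2b_j^2.$$
Thus the matrix
$$\Gamma=\frac1{2\lambda^2B}\sum_{1\le j\le J,\ b_j>0}\frac{A_j^\top A_j}{b_j}$$
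has trace at most 1. By the Cauchy–Schwarz inequality,
$$\sum_j\|A_jv\|\le2\lambda B\sqrt{v^\top\Gamma v}.$$

Next, $\|R^{-1}u\|^2=\|u\|^2+\|Pu\|^2/\lambda$ and $\|P(ax+\Lambda w)\|^2\le4r^2a^2+2r^2\|w\|^2$. Together with Eq. (7) and $jr^2\le\lambda$, these give
$$\|R^{-1}(ax+\Lambda w)\|^2\le(1+5/j)a^2+(4\lambda^2/j)\|w\|^2.$$
The $(i-1)$-th Taylor tensor of $\partial_vg$ is $iG_i[v]$. Applying Lemma 7 to Eq. (8) and summing over $j$, we conclude that
$$\|G_i[v]\|\le\frac{e^{5/2}(2\lambda)^{i-1}}{i\sqrt{(i-1)!}}\sum_j\|A_jv\|\le\frac{B(25\lambda)^i}{\sqrt{i!}}\sqrt{v^\top\Gamma v}.\qquad\square$$

### 5.2 The Upper Bound

We can now combine the two reductions.

**Theorem 9** *Let $B\ge2$, $0<\varepsilon\le1/4$ and $L=\ln(m/\varepsilon)$. Let $f$ be a machine of norm at most $B$ for any normalized dot-product kernel, in any dimension. For every distribution $\mathcal D$ on $\mathbb B\times\{1,\dots,m\}$, there is a machine $H$ with $K$ prototypes such that*
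$$\mathrm{err}_{\mathcal D}(H)\le\mathrm{err}^1_{\mathcal D}(f)+\varepsilon\tag{9}$$
*and, for an absolute constant $C$,*
$$\ln K\le C\min\big\{(BL)^{2/3}+L\ln^8B,\ B^2\ln^2B\big\}.$$
*If the kernel has type $\rho$, one can take*
$$\ln K\le C_\rho\min\{(BL)^{2/3},\ B^2\},$$
*where $C_\rho$ depends only on $\rho$.*

**Proof.** Take the tree of Lemma 8. Wherever $f$ has margin at least 1, the local polynomial $g$ has margin at least $3/4$. Attach to each cell the random tree of Lemma 6 with $p=\lceil L\rceil+3$. Its functions are affine in $z$, and hence in $x$.

Each example of margin at least 1 is misclassified with probability at most $8me^{-p}<\varepsilon/2$. By Fubini's theorem, some realization of the tree has error at most $\mathrm{err}^1_{\mathcal D}(f)+\varepsilon/2$. Lemma 1 then gives Eq. (9) with $K\le B^Cme^{16k}$, which yields the first term of the minimum. Using Lemma 4 in place of Lemma 6 yields the second.

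For a kernel of type $\rho$, Lemma 8 is not needed. Let $g$ be a truncation of Eq. (2) that is within $1/8$ of $f$ on $\mathbb B$. Define $\Gamma$ by $v^\top\Gamma v=B^{-2}\sum_{j\ge1}\|U_j[v]\|^2$, so that $\operatorname{tr}\Gamma\le1$. Since $\binom ji/\sqrt{j!}\le2^j/\sqrt{i!\,(j-i)!}$, at every point of $\mathbb B$ we have
$$\|G_i[v]\|\le\sum_{j\ge i}\binom ji\frac{\rho^j}{\sqrt{j!}}\|U_j[v]\|\le\frac{B(2\rho)^i}{\sqrt{i!}}\sqrt{v^\top\Gamma v}\ \sum_{n\ge0}\frac{(2\rho)^n}{\sqrt{n!}}.$$
Thus $g$ is $(C_\rho B,2\rho)$-regular on $\mathbb B$. The preceding argument gives $\ln K\le C_\rho\min\{(BL)^{2/3}+L,\ B^2\}$. Finally, $L\le(BL)^{2/3}$ when $L\le B^2$, and $B^2\le(BL)^{2/3}$ otherwise. □

## 6. Optimality of the Number of Prototypes

The hard problem asks which of two vectors is longer. The only property of Eq. (1) that we use is the convexity of its cells. We first show that a convex set containing a sizeable part of a sphere also contains a sizeable part of a slightly smaller one.

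**Lemma 10** *Let $n\ge2$ and $0<\eta\le1/8$. Let $\sigma$ and $\sigma'$ be the uniform probability measures on the centered spheres of radii $1$ and $\sqrt{1-\eta}$ in $\mathbb R^n$. Every convex Borel set $F$ satisfies*
$$\sigma'(F)\ge e^{-3\eta n}\big(\sigma(F)-e^{-n/8}\big).$$

**Proof.** We may assume that $F$ contains a unit vector $u_0$. The cap $\langle u,u_0\rangle>1/2$ has measure at most $e^{-n/8}$ (Ball, 1997, Lemma 2.2). Every unit vector $u\in F$ outside this cap can be written uniquely as
$$u=u_0+2c\,\vartheta,\qquad\|\vartheta\|=1,\qquad c=-\langle\vartheta,u_0\rangle\ge1/2.$$
Put $c'=\sqrt{c^2-\eta}$ and $u'=u_0+(c+c')\vartheta$. Then $\|u'\|^2=1-\eta$. The point $u'$ lies between $u_0$ and $u$, so it belongs to $F$. The map $u\mapsto u'$ is injective.

A surface at distance $t$ from $u_0$ in direction $\vartheta$, with unit normal $\nu$, has area element $t^{n-1}d\vartheta/|\langle\vartheta,\nu\rangle|$. Since $\langle\vartheta,u\rangle=c$ and $\langle\vartheta,u'\rangle=c'$, the Jacobian of our map is
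$$\Big(\frac{c+c'}{2c}\Big)^{n-1}\frac{c\sqrt{1-\eta}}{c'}\ge(1-2\eta)^{n-1}\ge e^{-3\eta n}.$$
Here we used $1-4\eta\le c'/c\le\sqrt{1-\eta}$. The inner sphere has the smaller total area, so normalizing the measures preserves the inequality. □

**Theorem 11** *For every nonlinear normalized dot-product kernel $\kappa$ there are constants $c_\kappa,B_\kappa>0$ with the following property. Let $B\ge B_\kappa$, $0<\varepsilon\le1/4$ and $L=\ln(2/\varepsilon)$. There are a two-class distribution $\mathcal D$ on the unit sphere of some $\mathbb R^d$ and a kernel machine $f$ of norm at most $B$ such that:*

*(a) $\mathrm{err}^1_{\mathcal D}(f)=0$;*

*(b) if a classifier has error at most $\varepsilon$ and is constant on each of $K$ convex Borel sets partitioning $\mathbb R^d$, then*
$$\ln K\ge c_\kappa\min\{(BL)^{2/3},\ B^2\}.$$

**Proof.** Fix $j\ge2$ with $a_j>0$, and set
$$B'=B\sqrt{a_j/2^{j+2}},\qquad n=\Big\lfloor\min\big\{(B'L/16)^{2/3},\ B'^2/64\big\}\Big\rfloor,\qquad\eta=\frac{\sqrt n}{B'}.$$
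Then $\eta\le1/8$ and $\eta n\le L/16$. Choose $B_\kappa$ so that $n\ge32$.

The two classes are equally likely. Draw $(u,v)$ from $\mu_1=\sigma\times\sigma'$ for class 1, and from $\mu_2=\sigma'\times\sigma$ for class 2. The instance is the unit vector
$$x=(x_0,x',x'')=\Big(\frac1{\sqrt2},\ \frac u{\sqrt{4-2\eta}},\ \frac v{\sqrt{4-2\eta}}\Big).$$
Let
$$f_1(x)=-f_2(x)=\frac{2^{j/2}}\eta\,x_0^{j-2}\big(\|x'\|^2-\|x''\|^2\big).$$
Every example has margin $4/(4-2\eta)\ge1$. The polynomial $x_0^{j-2}(\|x'\|^2-\|x''\|^2)$ is represented by a tensor of norm $\sqrt{2n}$, and symmetrization does not increase that norm. So the squared norm of $f$ is at most $2^{j+2}n/(a_j\eta^2)=B^2$. This proves (a).

For (b), pull the cells back under the affine map $(u,v)\mapsto x$. They remain convex. Apply Lemma 10 to the sections of a cell $F$, once with $u$ fixed and once with $v$ fixed. This gives
$$\min\{\mu_1(F),\mu_2(F)\}\ge e^{-3\eta n}\big((\sigma\times\sigma)(F)-e^{-n/8}\big).$$
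Whatever its label, $F$ contributes at least half of this minimum to the error. Summing over the cells, the error is at least
$$\tfrac12e^{-3L/16}\big(1-Ke^{-n/8}\big).$$
If $K\le e^{n/8}/4$, this is at least $\frac38e^{-3L/16}$. Since $L\ge\ln8$ and $8^{13/16}>16/3$, it exceeds $2e^{-L}=\varepsilon$. Hence $\ln K>n/8-\ln4\ge n/16$. □

### 6.1 Brief Discussion

Let $K_\kappa(B,\varepsilon)$ be the least number of prototypes that guarantees Eq. (9) for all two-class machines of norm at most $B$, all dimensions and all distributions. Theorems 9 and 11 give the following.

**Corollary 12** *Let $\kappa$ be a nonlinear normalized dot-product kernel, let $B$ be sufficiently large, and let $0<\varepsilon\le1/4$ and $L=\ln(2/\varepsilon)$. If $\kappa$ has finite type, or if $L\le B^2/\ln^{24}B$, then*
$$\ln K_\kappa(B,\varepsilon)=\Theta_\kappa\big(\min\{(BL)^{2/3},\ B^2\}\big).$$
*In the remaining cases, the same formula holds up to a power of $\ln B$.*

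The lower bound also constrains the regularizer of the multi-prototype SVM, however many prototypes are allowed. Write $\|M\|^2=\sum_r(\|M_r\|^2+(M_r^0)^2)$. A prototype of squared norm below $1/32$ has score below $1/4$ in absolute value on $\mathbb B$. Replacing all such prototypes by zero keeps every example of margin 1 correctly classified. After merging duplicates, at most $32\|M\|^2+2$ prototypes remain for two classes. On the distribution of Theorem 11, a margin error of at most $\varepsilon$ therefore forces
$$32\|M\|^2+2\ge\exp\big(c_\kappa\min\{(BL)^{2/3},B^2\}\big),$$
although the kernel machine has norm at most $B$.

## 7. Conclusions

Linear prototypes can replace any dot-product kernel machine at a cost that is independent of the dimension, the distribution, the kernel and the number of support vectors. At fixed accuracy this cost is $\exp(\Theta(B^{2/3}))$, far below the size of a net. It is nevertheless superpolynomial in the inverse margin. The very small models found by Aiolli and Sperduti (2005) thus cannot be guaranteed from a margin in feature space alone, and an explanation of them must use further properties of the data.

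Three questions remain open. Our upper bound controls the number of prototypes but not their norm. Its dependence on the number of classes has not been shown to be optimal. For kernels of infinite type and errors below $\exp(-B^2/\ln^{24}B)$, a polylogarithmic gap remains in the exponent.
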